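# The Complexity of Estimating Integrality Gaps of Covering Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a $0-1$ matrix with $m$ rows. The integrality gap of the system $A\boldsymbol{x}\ge\mathbf 1$, $\boldsymbol{x}\ge\mathbf 0$ is the largest ratio of the integral optimum to the fractional optimum over all nonnegative weights. It equals 1 precisely when the system defines an integral polyhedron, and it is at most $1+\ln d$ if each column of $A$ has at most $d$ ones. We prove that

1. for every $\varepsilon>0$ and every sufficiently large fixed $d$, it is *NP*-hard under randomized reductions to distinguish gap at most $1+\varepsilon$ from gap at least $(1-\varepsilon)\ln d$;
2. under the randomized exponential time hypothesis, no polynomial-time algorithm distinguishes box-totally dual integral systems from systems with gap at least $\ln m/(\ln\ln m)^{O(1)}$; and
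3. approximating the gap within any constant factor is $\Pi_2^p$-hard.

Thus the hardness of recognizing integrality, established by Ding, Feng, and Zang, persists over essentially the whole range of possible gaps.

**Key words:** linear system, integrality gap, total dual integrality, set covering, hardness of approximation.

## 1 Introduction

An integral polyhedron lets us solve a combinatorial problem by linear programming, and a totally dual integral system also supplies a min-max theorem. Most relaxations have neither property, and one then asks how far they are from having it. Recognizing the exact properties is known to be hard. That fact leaves room for an efficient test that tells good relaxations from very bad ones. We show that, under standard complexity assumptions, covering systems admit no such test.

Let $A$ be a $0-1$ matrix with $m$ rows, none of them zero. For a nonnegative integral weight vector $\boldsymbol{w}$, put

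$$\tau^*(A,\boldsymbol{w})=\min\{\boldsymbol{w}^T\boldsymbol{x}\mid A\boldsymbol{x}\ge\mathbf 1,\ \boldsymbol{x}\ge\mathbf 0\}=\max\{\boldsymbol{y}^T\mathbf 1\mid \boldsymbol{y}^TA\le\boldsymbol{w}^T,\ \boldsymbol{y}\ge\mathbf 0\}.$$

Let $\tau(A,\boldsymbol{w})$ and $\nu(A,\boldsymbol{w})$ denote this minimum and this maximum, respectively, taken over integral vectors. Then $\nu\le\tau^*\le\tau$.

- The *integrality gap* $\gamma(A)$ is the least $t\ge1$ such that $\tau\le t\tau^*$ for all $\boldsymbol{w}$.
- The *dual gap* $\bar\gamma(A)$ is the least $t\ge1$ such that $\tau^*\le t\nu$ for all $\boldsymbol{w}$.
- $A$ is *$t$-Mengerian* if $\tau\le t\nu$ for all $\boldsymbol{w}$. In this case both gaps are at most $t$.

The system $A\boldsymbol{x}\ge\mathbf 1$, $\boldsymbol{x}\ge\mathbf 0$ defines an integral polyhedron if and only if $\gamma(A)=1$. A system is *totally dual integral* (TDI) if its dual has an integral optimal solution for every integral objective with finite optimum. For our system this means $\bar\gamma(A)=1$, or equivalently, by Edmonds and Giles [10], that $A$ is 1-Mengerian. We call $A$ *box-TDI* if its system remains TDI after arbitrary rational bounds $\boldsymbol{l}\le\boldsymbol{x}\le\boldsymbol{u}$ are added, with entries $+\infty$ allowed in $\boldsymbol{u}$.

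Chvátal [6] proved that $\gamma(A)\le1+\ln d$ if every column has at most $d$ ones, so $\gamma(A)\le 1+\ln m$ always. Also $\bar\gamma(A)\le m$, because no coordinate of a feasible $\boldsymbol{y}$ exceeds $\nu$. Ding, Feng, and Zang [7] proved that it is co-*NP*-complete to decide whether $\gamma(A)=1$, whether $\bar\gamma(A)=1$, and whether $A$ is box-TDI. Their theorem raises two questions.

**Problem 1.1** *How accurately can $\gamma(A)$ and $\bar\gamma(A)$ be estimated in polynomial time?*

**Problem 1.2** *Can box-TDI matrices be efficiently distinguished from matrices with a large integrality gap?*

Our first result addresses Problem 1.1. Here and below, statements involving $m$ refer to sufficiently large $m$.

**Theorem 1.3** *There is an absolute constant $c>0$ such that, for every fixed $0<\varepsilon<1$ and $g>1$, each of the following tasks is NP-hard under bounded-error randomized reductions:*

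*(1) given $A$ with at most $d$ ones in each column, to distinguish "$A$ is $(1+\varepsilon)$-Mengerian" from "$\gamma(A)\ge(1-\varepsilon)\ln d$", where $d$ is any fixed integer that is sufficiently large in terms of $\varepsilon$;*

*(2) to distinguish "$A$ is $(1+\varepsilon)$-Mengerian" from "$\gamma(A)\ge c\varepsilon\ln m$ and $\bar\gamma(A)\ge m^{c\varepsilon}$";*

*(3) to distinguish "$A$ is $(1+C_g/\ln m)$-Mengerian" from "$\gamma(A)\ge g$", where $C_g$ is a constant depending only on $g$.*

So, unless $NP\subseteq BPP$, the estimate $1+\ln d$, which ignores everything about $A$ except its column sums, has an asymptotically optimal approximation ratio. For unrestricted matrices, the best ratio is $\Theta(\log m)$ for $\gamma$ and $m^{\Theta(1)}$ for $\bar\gamma$.

For Problem 1.2 we use the *randomized exponential time hypothesis*. It asserts that, for some $\delta>0$, no bounded-error algorithm solves 3SAT with $n$ variables in time $O(2^{\delta n})$.

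**Theorem 1.4** *There is an absolute constant $C$ such that, under the randomized exponential time hypothesis,*

*(1) no polynomial-time algorithm distinguishes "$A$ is box-TDI" from "$\gamma(A)\ge\ln m/(\ln\ln m)^C$"; and*

*(2) for each fixed $g>1$, no algorithm distinguishes "$A$ is box-TDI" from "$\gamma(A)\ge g$" in time $s^{\ln s/(\ln\ln s)^C}$, where $s$ is the size of $A$.*

A fractional vertex is a short certificate that $\gamma(A)>1$. Our last theorem shows that lower bounds on $\gamma(A)$ in general have no short certificates, even up to a constant factor, unless the polynomial hierarchy collapses. Its reductions are deterministic.

**Theorem 1.5** *It is $\Pi_2^p$-complete to decide whether $\gamma(A)\le4/3$. Moreover, for every $g>1$ there is a constant $t$ such that it is $\Pi_2^p$-hard to distinguish $\gamma(A)\le t$ from $\gamma(A)\ge gt$.*

Let us compare these theorems with earlier work. First, the hardness results of Papadimitriou and Yannakakis [21], Ding, Feng, and Zang [7], Pap [20], Brugger and Schulz [3], and Chervet et al. [5] all concern exact integrality properties. Second, the logarithmic hardness of set covering, due to Feige [11] and, for fixed $d$, to Trevisan [24], concerns one given weight vector. It gives no upper bound on $\gamma(A)$, which depends on all weight vectors at once. Third, Singh [23] showed that the edge-vertex incidence matrix of a graph has gap $2-2/\chi_f$, where $\chi_f$ is the fractional chromatic number. Hence computing $\gamma$ is already *NP*-hard for these matrices, although their gaps are below 2.

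Our reductions start from the uncrossing gadget that Ding, Feng, and Zang attach to a pair of vertices. We show that it can be attached to the rows of any $0-1$ matrix, and that the resulting gap obeys an exact formula. Two questions remain open: we do not derandomize Theorem 1.3, and we do not know whether the tasks in Theorem 1.4 are *NP*-hard.

Section 2 proves the formula for the gap. Section 3 gives an approximate min-max relation for sparse matrices, and constructs matrices with large gap whose small row submatrices are all sparse. Section 4 proves the three theorems.

## 2 Equivalence

We use standard facts about totally unimodular matrices from Chapter 19 of Schrijver [22]. In particular, total unimodularity is preserved by adding a $0-1$ row or column with at most one 1.

Let $B$ be a $0-1$ matrix with row set $V$ and no zero row. For $S\subseteq V$, let $B_S$ consist of the rows in $S$, and put $B_S^+=[\,B_S\ \ I\,]$. The column of $I$ with its 1 in row $u$ is the *unit column* of $u$. A matrix with no rows has both gaps equal to 1.

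Given a simple graph $G=(V,E)$, we obtain a matrix $A(B,G)$ from $B_V^+$ as follows. For each edge $e=uv$ and each $i\in\{1,2\}$, add

- a row $z_e^i$;
- a column $(e,i,u)$, with ones in rows $z_e^i$ and $u$; and
- a column $(e,i,v)$, with ones in rows $z_e^i$ and $v$.

All other new entries are zero. Write $Z$ for the set of new rows. The rows and columns added for one edge form the gadget of [7].

**Theorem 2.1** *Let $A=A(B,G)$. Then*

$$\gamma(A)=\max\{\gamma(B_S^+)\mid S\text{ is a stable set of }G\}.$$

*Moreover, $\gamma(A)\ge\gamma(B_S)$ and $\bar\gamma(A)\ge\bar\gamma(B_S)$ for every stable set $S$.*

**Proof.** We begin with the lower bounds. Let $S$ be a stable set.

(1) Each weight vector for $B_S^+$ extends to a weight vector for $A$ with the same $\tau$, $\tau^*$, and $\nu$.

Give weight 0 to the unit column of each $u\notin S$. Give every column $(e,i,u)$ the weight of the unit column of $u$. Each edge has an end outside $S$, so every row of $A$ outside $S$ can be covered at no cost, and its dual variable must vanish. On the rows of $S$, the added columns are either zero or copies of unit columns of the same weight. Hence (1) holds.

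(2) Each weight vector for $B_S$ extends to a weight vector for $B_S^+$ with the same $\tau$, $\tau^*$, and $\nu$.

Indeed, give the unit column of $u$ the least weight of a column of $B_S$ that covers $u$.

Statements (1) and (2) yield all the asserted lower bounds. For the upper bound, let $\Gamma$ denote the maximum in the theorem. Fix $\boldsymbol{w}$, and let $\boldsymbol{x}$ attain $\tau^*(A,\boldsymbol{w})$. For an end $u$ of an edge $e$, put

$$s(e,u)=x_{(e,1,u)}+x_{(e,2,u)}.$$

Call $u$ a *heavy* end of $e$ if $s(e,u)\ge1$, and a *light* end otherwise. The rows $z_e^1,z_e^2$ give $s(e,u)+s(e,v)\ge2$ for $e=uv$, so each edge has a heavy end. Consequently

(3) The set $S$ of vertices that are a heavy end of no edge is stable.

Consider sets made up of the four columns belonging to $e$. Let $c_e$ be the least weight of such a set covering $z_e^1,z_e^2$ and the heavy ends of $e$. Let $c_e+p_e$ be the least weight of such a set covering $z_e^1,z_e^2$ and both ends. Then $p_e$ is a nonnegative integer.

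(4) The four columns of $e$ contribute at least $c_e$ to $\boldsymbol{w}^T\boldsymbol{x}$. If $e$ has a light end $u$, they contribute at least $c_e+p_e\,s(e,u)$.

On the rows $u,z_e^1,v,z_e^2$, these columns form the incidence matrix $D$ of a 4-cycle, which is totally unimodular. So the restriction $\boldsymbol{x}_e$ of $\boldsymbol{x}$ to them is a convex combination of nonnegative integral vectors $\boldsymbol{\xi}$ satisfying

$$\lfloor D\boldsymbol{x}_e\rfloor\le D\boldsymbol{\xi}\le\lceil D\boldsymbol{x}_e\rceil .$$

Every such $\boldsymbol{\xi}$ covers $z_e^1,z_e^2$ and the heavy ends. If $u$ is light, then $(D\boldsymbol{\xi})_u\in\{0,1\}$, so the vectors that cover $u$ have total coefficient $s(e,u)$. This proves (4).

Define weights $\boldsymbol{w}'$ for $B_S^+$ as follows. The columns of $B$ keep their weights. The unit column of $u\in S$ receives the minimum of its old weight and all the numbers $p_e$ with $e$ incident to $u$.

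Restrict $\boldsymbol{x}$ to the columns of $B_S^+$, and increase the coordinate of the unit column of each $u\in S$ by $\sum_{e\ni u}s(e,u)$. The resulting vector is feasible for $B_S^+$. So (4) gives

$$\tau^*(B_S^+,\boldsymbol{w}')\le\tau^*(A,\boldsymbol{w})-\sum_{e\in E}c_e. \tag{2.1}$$

Now take an optimal integral cover for $(B_S^+,\boldsymbol{w}')$, together with a set attaining $c_e$ for every edge $e$. These sets cover $Z$ and $V-S$. Suppose the cover uses a unit column whose weight was lowered to $p_e$. Then discard that column, and replace the set chosen for $e$ by one attaining $c_e+p_e$. By (3), no edge is treated twice. We obtain an integral cover for $A$, and by (2.1),

$$\tau(A,\boldsymbol{w})\le\sum_ec_e+\tau(B_S^+,\boldsymbol{w}')\le\sum_ec_e+\Gamma\Big(\tau^*(A,\boldsymbol{w})-\sum_ec_e\Big)\le\Gamma\,\tau^*(A,\boldsymbol{w}).$$

Thus $\gamma(A)\le\Gamma$. ∎

On the dual side we adapt the uncrossing argument in the proof of Theorem 2.3 of [7].

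**Lemma 2.2** *Let $A=A(B,G)$.*

*(i) For every $\boldsymbol{y}\ge\mathbf 0$ there is $\bar{\boldsymbol{y}}\ge\mathbf 0$ with $\bar{\boldsymbol{y}}^T\mathbf 1=\boldsymbol{y}^T\mathbf 1$ and $\bar{\boldsymbol{y}}^TA\le\boldsymbol{y}^TA$, whose support lies in $S\cup Z$ for some stable set $S$.*

*(ii) If $S$ is stable and $B_S$ is totally unimodular, then so is $A_{S\cup Z}$.*

**Proof.** (i) Suppose $y_u,y_v>0$ for an edge $e=uv$. Subtract $\min\{y_u,y_v\}$ from both coordinates, and add the same amount to the coordinates of $z_e^1$ and $z_e^2$. The sum of rows $z_e^1,z_e^2$ is at most the sum of rows $u,v$, so $\boldsymbol{y}^TA$ does not increase. The support within $V$ shrinks, so repeating this step gives $\bar{\boldsymbol{y}}$.

(ii) Start from $B_S^+$. Add the columns $(e,i,u)$ with $u\in S$, then the rows of $Z$, and then the remaining columns. Since $S$ is stable, each row or column has at most one 1 when it is added. ∎

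**Theorem 2.3** *If $B_S$ is totally unimodular for every stable set $S$ of $G$, then $A=A(B,G)$ is box-TDI.*

**Proof.** With bounds $\boldsymbol{l}\le\boldsymbol{x}\le\boldsymbol{u}$ and an integral objective $\boldsymbol{w}$, the dual problem is

$$\max\{\boldsymbol{y}^T\mathbf 1+\boldsymbol{\alpha}^T\boldsymbol{l}-\boldsymbol{\beta}^T\boldsymbol{u}\mid \boldsymbol{y}^TA+\boldsymbol{\alpha}^T-\boldsymbol{\beta}^T\le\boldsymbol{w}^T,\ \ \boldsymbol{y},\boldsymbol{\alpha},\boldsymbol{\beta}\ge\mathbf 0\},$$

where variables belonging to infinite bounds are omitted. Suppose the optimum is finite. By Lemma 2.2(i), there is a stable set $S$ such that requiring $\boldsymbol{y}$ to vanish outside $S\cup Z$ does not change the optimum. By Lemma 2.2(ii), the restricted problem has a totally unimodular constraint matrix. It therefore has an integral optimal solution. ∎

## 3 Min-max relations

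Let $H(B)$ be the bipartite graph on the rows and columns of $B$, with an edge for each entry 1. If $H(B)$ is a forest, then $B$ is totally unimodular, as one sees by removing leaves.

Call $B$ *$k$-thin* if every nonempty subgraph $F$ of $H(B)$ with minimum degree at least two contains a path on $2k+2$ vertices, all of degree two in $F$. Adding unit columns preserves this property.

**Lemma 3.1** *If $B$ is $k$-thin, then it has disjoint sets of rows $R_1,\dots,R_k$ such that each $H(B)-R_j$ is a forest, and each column has at most two ones in the rows of $R=R_1\cup\dots\cup R_k$.*

**Proof.** We dismantle $H(B)$ step by step. If the current graph has a vertex of degree at most one, delete it. Otherwise delete a path $P$ on $2k+2$ vertices of current degree two. Exactly $k$ interior vertices of $P$ are rows, and we put one of them into each $R_j$.

Given a cycle, consider the first step that deletes one of its vertices. This step deletes a path $P$, and the cycle contains all of $P$. So the cycle meets every $R_j$.

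A row of $R$ is deleted together with both of its current neighbors. Hence, at the start of the step that deletes a given column, all its neighbors in $R$ are still present. The column has degree at most two at that time. ∎

**Theorem 3.2** *Let $k\ge2$. If $B_S$ is $k$-thin for every stable set $S$ of $G$, then $A=A(B,G)$ is $\big(1+\frac3{k-1}\big)$-Mengerian.*

**Proof.** We bound the two gaps separately.

(1) $\tau(A,\boldsymbol{w})\le(1+2/k)\,\tau^*(A,\boldsymbol{w})$ for all $\boldsymbol{w}$.

By Theorem 2.1, it suffices to prove this inequality for $B_S^+$ with $S$ stable. Apply Lemma 3.1 to $B_S^+$. Let $\boldsymbol{x}$ be an optimal fractional cover, of weight $\tau^*$, and let $\mu_r$ be the least weight of a column covering row $r$. Then

$$\sum_{r\in R}\mu_r\le\sum_{r\in R}\ \sum_{a\text{ covers }r}w_ax_a\le2\tau^*.$$

So some $R_j$ can be covered at cost at most $2\tau^*/k$. The other rows form a totally unimodular matrix, and can be covered at cost at most $\tau^*$. Hence (1) holds.

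(2) $\nu(A,\boldsymbol{w})\ge(1-1/k)\,\tau^*(A,\boldsymbol{w})$ for all $\boldsymbol{w}$.

By Lemma 2.2(i), some optimal dual solution is supported in $S\cup Z$ with $S$ stable. Apply Lemma 3.1 to $B_S$. For some $j$, setting the coordinates in $R_j$ to zero loses at most $\tau^*(A,\boldsymbol{w})/k$. The rows in $(S-R_j)\cup Z$ form a totally unimodular matrix by Lemma 2.2(ii). So they carry an integral dual solution of at least the remaining value, which proves (2).

Together, (1) and (2) give $\tau\le\frac{k+2}{k-1}\nu$. ∎

We next construct matrices with large gaps whose small row submatrices are all thin. The construction uses the probabilistic deletion method. Arora, Bollobás, Lovász, and Tourlakis [1] use local sparsity and long paths in a similar way.

**Lemma 3.3** *For each $0<\varepsilon<1$ there is an integer $d_0(\varepsilon)$ with the following property. Let $d\ge d_0(\varepsilon)$, $k\ge2$, and $N\ge d^{2k+2}$ be integers. In time polynomial in $N$, one can generate a random set $U\subseteq[N]=\{1,\dots,N\}$ and a $0-1$ matrix $B$ with row set $U$ and $8N$ columns such that*

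*(i) each row has exactly $d$ ones, each column has at most $d$ ones, and each cycle of $H(B)$ contains more than $k$ rows;*

*(ii) for each fixed $T\subseteq[N]$ with $|T|\ge d^{-\varepsilon/4}N$, with probability at least $0.9$,*

$$\gamma(B_{T\cap U})\ge(1-\varepsilon)\ln d\quad\text{and}\quad\bar\gamma(B_{T\cap U})\ge\sqrt d\,;$$

*(iii) with probability at least $0.9$, the matrix $B_S$ is $k$-thin for every $S\subseteq U$ with $|S|\le d^{-5(6k+5)}N$.*

**Proof.** Let each of $N$ rows make $d$ choices among $8N$ columns, all choices being uniform and independent. This gives a bipartite multigraph $H$, in which we regard two parallel edges as a cycle. Call a row *spoiled* if it lies on a cycle with at most $k$ rows, or is adjacent to a column of degree greater than $d$. Let $U$ be the set of unspoiled rows, which can be found by breadth-first search, and let $B$ record their choices. Then (i) holds.

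Below, $d$ is large in terms of $\varepsilon$. An event is *likely* if its probability tends to 1 as $d\to\infty$, uniformly in $k$, $N$, and $T$. We prove (ii) first.

(1) It is likely that at most $|T|/d$ rows of $T$ are spoiled.

A cycle with $i$ rows through a given row is specified by the other rows in order and by two choices of each row. It occurs with probability at most $(8N)^{-i}$. So the given row lies on a cycle with at most $k$ rows with probability at most

$$\sum_{i=1}^kN^{i-1}d^{2i}(8N)^{-i}\le d^{2k}/N\le d^{-2}.$$

It is adjacent to a column of degree greater than $d$ with probability at most

$$d\binom{Nd}{d}(8N)^{-d}\le d(e/8)^d\le d^{-2}.$$

Now (1) follows from Markov's inequality.

(2) Put $t=\lfloor(1-\varepsilon)(8N/d)\ln d\rfloor$. It is likely that every set of $t$ columns leaves more than $|T|/d$ rows of $T$ uncovered.

A fixed set of $t$ columns misses each row independently, with probability $(1-t/(8N))^d\ge d^{-1+\varepsilon/2}$. The expected number $\mu$ of missed rows in $T$ therefore satisfies

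$$\mu\ge2|T|/d\quad\text{and}\quad\mu\ge Nd^{-1+\varepsilon/4}.$$

By Chernoff's inequality, at most $\mu/2$ rows are missed with probability at most $e^{-\mu/8}$. The number of sets of $t$ columns is at most $(8eN/t)^t\le d^t\le\exp(8N(\ln d)^2/d)$. Hence the event in (2) fails with probability at most

$$\exp\Big(-\frac Nd\Big(\frac{d^{\varepsilon/4}}8-8(\ln d)^2\Big)\Big),$$

which tends to zero.

(3) It is likely that $\nu(B,\mathbf 1)<Nd^{-15/8}$.

Put $h=\lceil Nd^{-15/8}\rceil$. If $\nu(B,\mathbf 1)\ge h$, then some $h$ rows made $hd$ distinct choices. This has probability at most

$$\binom Nh\exp\Big(-\frac{hd(hd-1)}{16N}\Big)\le\Big(ed^2\exp(-d^{1/8}/32)\Big)^h,$$

which tends to zero.

Suppose the events in (1)–(3) occur, and give weight 1 to every column of $B_{T\cap U}$. By (i), the constant vectors with entries $1/d$ are feasible for the primal and the dual. Thus

$$\tfrac12Nd^{-5/4}\le|T\cap U|/d\le\tau^*\le8N/d.$$

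By (1) and (2), $\tau\ge t+1>(1-\varepsilon)(\ln d)\,\tau^*$. By (3), $\tau^*\ge\frac12d^{5/8}\nu\ge\sqrt d\,\nu$. This proves (ii).

For (iii), put $\eta=1/(6k+5)$.

(4) It is likely that, for every $1\le j\le d^{-4/\eta}N$, any $j$ vertices of $H$ span fewer than $(1+\eta)j$ edges.

Put $i=\lceil(1+\eta)j\rceil$. A fixed set of $j$ vertices spans at least $i$ edges with probability at most

$$\binom{jd}{i}\Big(\frac j{8N}\Big)^i\le\Big(\frac{dj}N\Big)^{(1+\eta)j}.$$

There are at most $(25N/j)^j$ such sets. So the probability of failure is at most

$$\sum_j\big(25d^2(j/N)^\eta\big)^j\le\sum_{j\ge1}(25/d^2)^j,$$

which proves (4).

Suppose the event in (4) occurs. Let $|S|\le d^{-5/\eta}N$, and let $F$ be a subgraph of $H(B_S)$ with minimum degree at least two, having $j\ge 1$ vertices and $f$ edges. Then $j\le(1+d/2)|S|\le d^{-4/\eta}N$, so $f-j<\eta j$.

If some component of $F$ is a cycle, then it has at least $2k+2$ vertices by (i), and it contains the required path. Otherwise let $b$ be the number of vertices of degree at least three, so that $b\le2(f-j)<2\eta j$. Suppressing the vertices of degree two leaves $b+f-j<3\eta j$ edges. If each of these edges carried at most $2k+1$ suppressed vertices, we would have

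$$j<2\eta j+3\eta j(2k+1)=j,$$

which is impossible. So $F$ contains the required path, and (iii) follows. ∎

## 4 Complexity

We rely on the following published results. As usual, $\alpha(G)$ is the maximum size of a stable set of $G$.

**Theorem 4.1**

*(a) (Khot, Minzer, and Safra [18, 19]; Dinur et al. [9].) For every fixed $0<q<1/4$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N/4$ from those with $\alpha\le qN$.*

*(b) (Håstad [14]; Zuckerman [25].) It is NP-hard to distinguish $N$-vertex graphs with $\alpha\ge N^{3/4}$ from those with $\alpha\le N^{1/4}$.*

*(c) (Dinur [8].) There are constants $a,\beta>0$ and a polynomial-time transformation of 3SAT instances with $n$ clauses, $n$ large, into instances with $M$ clauses, where $n\le M\le n(\ln n)^a$. Satisfiable instances remain satisfiable. For unsatisfiable instances, every assignment violates at least $\beta M$ of the new clauses.*

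*(d) (Haviv, Regev, and Ta-Shma [15].) There are constants $b\ge1$ and $0<\beta<1$ with the following property. Given a 3SAT instance with $M$ clauses on disjoint variable sets $X,Y$, in which each variable occurs at most $b$ times, it is $\Pi_2^p$-hard to distinguish the following cases:*

- *Yes: every assignment to $X$ extends to a satisfying assignment.*
- *No: for some assignment to $X$, every extension violates at least $\beta M$ clauses.*

Two simple operations will be useful. First, taking the direct sum of $A$ with an identity matrix changes neither gap, and preserves being $t$-Mengerian or box-TDI. So we may *pad* $A$ to any larger number of rows. Note that $A(B,G)$ has at most $|V(G)|^2$ rows.

Second, let $B$ have row set $U$, and let $\pi:V(G)\to U$ be a map whose fibers are cliques of $G$. Write $B^\pi$ for the matrix whose row $v$ is row $\pi(v)$ of $B$. For every stable set $S$ of $G$,

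$$|\pi(S)|=|S|\quad\text{and}\quad(B^\pi)_S=B_{\pi(S)}. \tag{4.1}$$

**Proof of Theorem 1.3.** For part (1), put $k=\lceil3/\varepsilon\rceil+1$. Let $d\ge d_0(\varepsilon)$ satisfy $d^{-\varepsilon/4}\le1/4$. Take a graph $G$ on $[N]$ from Theorem 4.1(a), with $q=d^{-5(6k+5)}$. By taking disjoint copies of $G$, we may assume $N\ge d^{2k+2}$. Generate $U$ and $B$ by Lemma 3.3, and output $A=A(B,G[U])$. Each column of $A$ has at most $d$ ones.

If $\alpha(G)\ge N/4$, apply Lemma 3.3(ii) to a maximum stable set $T$ of $G$. By Theorem 2.1, $\gamma(A)\ge(1-\varepsilon)\ln d$ with probability at least $0.9$. If $\alpha(G)\le qN$, then by Lemma 3.3(iii) and Theorem 3.2, $A$ is $(1+\varepsilon)$-Mengerian with probability at least $0.9$. This proves part (1).

For parts (2) and (3), take a graph $G$ from Theorem 4.1(b) with $N$ large, and put $K=\lceil\sqrt N\,\rceil$. We shall choose $d\ge d_0(1/2)$ and $k\ge2$ so that

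$$d^{10(6k+5)}\le K. \tag{4.2}$$

Generate $U\subseteq[K]$ and $B$ by Lemma 3.3, with $K$ in place of $N$ and $1/2$ in place of $\varepsilon$. Let $G'$ be the graph on $U\times V(G)$ in which distinct vertices $(i,u)$ and $(j,v)$ are adjacent if $i=j$, or $u=v$, or $uv\in E(G)$. Put $\pi(i,u)=i$. Output $A=A(B^\pi,G')$, padded to $m=(KN)^2$ rows. Note that $\ln m=(6+o(1))\ln K$.

If $\alpha(G)\ge N^{3/4}\ge K$, then $G'$ has a stable set $S$ with $\pi(S)=U$. By (4.1), Theorem 2.1, and Lemma 3.3(ii) with $T=[K]$, with probability at least $0.9$ we have

$$\gamma(A)\ge\tfrac12\ln d\quad\text{and}\quad\bar\gamma(A)\ge\sqrt d.$$

If $\alpha(G)\le N^{1/4}$, then (4.2) gives $\alpha(G')\le\alpha(G)\le\sqrt K\le d^{-5(6k+5)}K$. By (4.1), Lemma 3.3(iii), and Theorem 3.2, $A$ is $\big(1+\frac3{k-1}\big)$-Mengerian with probability at least $0.9$.

To obtain part (2), take $k=\lceil3/\varepsilon\rceil+1$ and $d=\lfloor K^{\varepsilon/350}\rfloor$. Since $6k+5\le35/\varepsilon$, condition (4.2) holds, and $c=1/5000$ suffices.

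To obtain part (3), take $d=\max\{d_0(1/2),\lceil e^{2g}\rceil\}$, and let $k$ be the largest integer satisfying (4.2). Then $k=\Theta(\ln m)$, with constants depending only on $g$. ∎

The next proof uses the consistency graph of Feige et al. [12] on large samples of clauses, in the manner of Chalermsook et al. [4].

**Proof of Theorem 1.4.** By the sparsification lemma of Impagliazzo, Paturi, and Zane [17], the hypothesis rules out a bounded-error algorithm solving 3SAT with $n$ clauses in time $2^{o(n)}$. Given such an instance, apply Theorem 4.1(c) to obtain a formula with $M$ clauses and at most $3M$ variables. For an integer $2\le k\le\sqrt M$ to be chosen below, put

$$K=\lceil e^{M/k}\rceil,\qquad r=\lceil5M/(\beta k)\rceil,\qquad d=\lfloor K^{1/(2k+2)}\rfloor.$$

Our choices of $k$ will ensure $d\ge d_0(1/2)$.

Draw $K$ samples, each consisting of $r$ clauses, with all draws uniform and independent. Generate $U\subseteq[K]$ and $B$ by Lemma 3.3 with $\varepsilon=1/2$. Let $G$ have a vertex $(i,\sigma)$ for each $i\in U$ and each assignment $\sigma$ to the variables of sample $i$ that satisfies this sample. Two distinct vertices are adjacent if their assignments disagree on some variable. The fibers of $\pi(i,\sigma)=i$ are then cliques.

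Let $A$ be $A(B^\pi,G)$, padded to $m=(8^rK)^2$ rows. Then $\ln m=\Theta(M/k)$, the matrix $A$ has $O(m)$ columns, and it can be constructed in time polynomial in $m$.

(1) If the formula is satisfiable, then $\gamma(A)\ge\frac12\ln d$ with probability at least $0.9$.

The restrictions of a satisfying assignment form a stable set $S$ with $\pi(S)=U$. So (1) follows from (4.1), Theorem 2.1, and Lemma 3.3(ii).

(2) If the formula is unsatisfiable, then $A$ is box-TDI with probability $1-o(1)$.

A stable set of size $k$ yields one assignment satisfying $k$ different samples. This happens with probability at most

$$2^{3M}K^k(1-\beta)^{rk}\le 2^{3M}e^{2M}e^{-5M}=o(1).$$

Otherwise, by (4.1) and Lemma 3.3(i), $H((B^\pi)_S)$ is a forest for every stable set $S$. Theorem 2.3 now gives (2).

Put $C=a+2$. For the first assertion, take $k=\lceil(\ln n)^{a+1}\rceil$. Then $\ln\ln m=(1+o(1))\ln n$, and for large $n$,

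$$\tfrac12\ln d=\Theta(M/k^2)=\Theta\big((\ln m)/k\big)\ge\ln m/(\ln\ln m)^C.$$

By (1) and (2), a polynomial-time distinguishing algorithm would solve the original instance in time $2^{O(M/k)}=2^{o(n)}$.

For the second assertion, take $k=\lfloor\sqrt M/D\rfloor$, where the constant $D\ge 1$ is so large that $d\ge\max\{d_0(1/2),e^{2g}\}$. The size $s$ of $A$ then satisfies $\ln s=\Theta(\sqrt M)$. The stated running time is therefore $\exp(O(M/(\ln M)^C))=2^{o(n)}$. In both cases the hypothesis is contradicted. ∎

For the last theorem we amplify a constant ratio by composition of clutters; see Billera [2]. Regard each row as a set of columns. The columns of $A\circ A'$ are the pairs $(a,a')$, where $a$ is a column of $A$ and $a'$ is a column of $A'$. For every row $r$ of $A$, and every choice of a row $r_a$ of $A'$ for each $a\in r$, the matrix $A\circ A'$ has the row

$$\{(a,a')\mid a\in r,\ a'\in r_a\}.$$

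**Lemma 4.2** $\gamma(A\circ A')=\gamma(A)\,\gamma(A')$.

**Proof.** By scaling, we may allow rational weights. Given $\boldsymbol{x}\ge\mathbf 0$, let $\lambda_a$ be the minimum of $\sum_{a'\in r'}x_{(a,a')}$ over the rows $r'$ of $A'$. Then $\boldsymbol{x}$ is feasible for $A\circ A'$ if and only if $A\boldsymbol{\lambda}\ge\mathbf 1$. Writing $\boldsymbol{w}_a$ for the weights of the columns $(a,\cdot)$, we obtain

$$\tau^*(A\circ A',\boldsymbol{w})=\tau^*\big(A,(\tau^*(A',\boldsymbol{w}_a))_a\big),\qquad\tau(A\circ A',\boldsymbol{w})=\tau\big(A,(\tau(A',\boldsymbol{w}_a))_a\big).$$

These identities give the upper bound. Weights of product form give the lower bound. ∎

**Proof of Theorem 1.5.** We have $\gamma(A)>4/3$ if and only if there are a feasible $\boldsymbol{x}$ and a rational $\boldsymbol{w}\ge\mathbf 0$ such that $\boldsymbol{w}^T\boldsymbol{x}<3/4$, while $\boldsymbol{w}^T\boldsymbol{\xi}\ge1$ for every feasible $0-1$ vector $\boldsymbol{\xi}$. Minimizing first over $\boldsymbol{x}$ and then over $\boldsymbol{w}$, we may take both to be vertices of polyhedra defined by $0-1$ inequalities. They then have polynomial size. So deciding whether $\gamma(A)\le4/3$ belongs to $\Pi_2^p$.

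For hardness, take an instance from Theorem 4.1(d). We may assume that every variable occurs. Construct a graph $F$ as in the usual reduction to 3-coloring (cf. [13]):

- Take a triangle $\mathsf t\mathsf f\mathsf o$.
- For each variable $v$, add literal vertices $v,\bar v$ forming a triangle with $\mathsf o$.
- For each clause $\ell_1\vee\ell_2\vee\ell_3$, repeating a literal if necessary, add triangles $a_1a_2a_3$ and $b_1b_2b_3$, and the edges $\ell_1a_1$, $\ell_2a_2$, $a_3b_1$, $\ell_3b_2$, $b_3\mathsf f$, $b_3\mathsf o$.
- For each $v\in X$, add two *optional* edges $v\mathsf f$ and $v\mathsf t$.

A proper 3-coloring of $\mathsf t,\mathsf f,\mathsf o$ and the literal vertices extends over the six vertices of a clause if and only if some literal of the clause has the color of $\mathsf t$. For an assignment $\sigma$ to $X$, let $F_\sigma$ keep just one optional edge at each $v\in X$: the edge $v\mathsf f$ if $v$ is true, and $v\mathsf t$ otherwise. Then $F_\sigma$ is 3-colorable precisely when $\sigma$ extends to a satisfying assignment.

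Let $J$ and $J_\sigma$ be the Cartesian products of $F$ and $F_\sigma$, respectively, with a triangle. Let $B$ be the edge-vertex incidence matrix of $J$, so that its rows are the edges. Define a graph $G$ on these rows by joining, for each $v\in X$, the three copies of $v\mathsf f$ to the three copies of $v\mathsf t$. The stable sets of $G$ are exactly the subsets of the sets $E(J_\sigma)$. Put $A=A(B,G)$. Each row of $A$ has at most nine ones.

(1) In the Yes case, $\gamma(A)\le4/3$.

By Theorem 2.1, it suffices to consider $B_S^+$ with $S\subseteq E(J_\sigma)$. A 3-coloring $\varphi$ of $F_\sigma$ gives the 3-coloring $(v,i)\mapsto\varphi(v)+i\pmod3$ of $J_\sigma$.

Fix a weight vector. The analogue of $B_S^+$ for the bipartite double cover of the graph $(V(J),S)$ is totally unimodular. It therefore has a $0-1$ cover of weight at most $2\tau^*$, where $\tau^*$ is the optimum for $B_S^+$. Averaging the two copies of each column gives an optimal solution $\boldsymbol{x}$ for $B_S^+$ with entries in $\{0,\frac12,1\}$.

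We round $\boldsymbol{x}$ as Hochbaum [16] does for vertex covers. Choose one of the three colors uniformly at random. Take all vertices of value 1, all vertices of value $\frac12$ that do not have the chosen color, and the unit columns of the edges left uncovered. A vertex of value $\frac12$ is taken with probability $\frac23$. An edge can be left uncovered in only two cases:

- Its ends have values $0,0$. Then its unit column has value 1.
- Its ends have values $0,\frac12$. Then its unit column has value at least $\frac12$, and is taken with probability $\frac13$.

The expected weight is thus at most $\frac43\tau^*$, which proves (1).

(2) In the No case, $\gamma(A)\ge\frac43\big(1+\frac{\beta}{30b}\big)$.

Let $\sigma$ be an assignment to $X$ all of whose extensions violate at least $\beta M$ clauses. Give weight $M$ to each of $\mathsf t,\mathsf f,\mathsf o$, and weight 1 to the other vertices of $F$. The total weight $W$ is at most $15M$.

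We claim that every proper partial 3-coloring of $F_\sigma$ leaves weight at least $\beta M/b$ uncolored. Otherwise $\mathsf t,\mathsf f,\mathsf o$ are all colored. The variables with both literal vertices colored then define a partial assignment consistent with $\sigma$. This assignment satisfies every clause for which the six clause vertices and both literal vertices of each variable are colored. An uncolored vertex affects at most $b$ clauses. So some extension of $\sigma$ violates fewer than $\beta M$ clauses, a contradiction.

Give each vertex of $J_\sigma$ the weight of its projection to $F$. The stable sets of $J_\sigma$ correspond to the proper partial 3-colorings of $F_\sigma$. Hence the matrix $B_{E(J_\sigma)}$ has

$$\tau\ge3W-(W-\beta M/b)\ge\Big(2+\frac\beta{15b}\Big)W.$$

The constant vector with entries $\frac12$ gives $\tau^*\le3W/2$. Now (2) follows from Theorem 2.1.

Statements (1) and (2) prove $\Pi_2^p$-completeness. Given $g>1$, choose a constant $\ell$ with $(1+\beta/(30b))^\ell\ge g$. Put $A_1=A$ and $A_{i+1}=A\circ A_i$. If $A_i$ has $m_i$ rows, then $m_{i+1}\le m_1m_i^9$, so $A_\ell$ can be constructed in polynomial time. Put $t=(4/3)^\ell$. By Lemma 4.2, $\gamma(A_\ell)\le t$ in the Yes case, and $\gamma(A_\ell)\ge gt$ in the No case. ∎
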